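# The Limits of Bayesian Incentives in Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envy-free and efficient allocations exist very generally, but they cannot be elicited in dominant strategies. This paper shows that Bayesian equilibrium does not remove the obstacle, even when preferences are drawn independently from one prior known to the designer. Envy-freeness and efficiency are required at the realized preference profile. First, in random assignment, for every sufficiently large number of agents $n$ there is a prior, depending on $n$, under which no Bayesian incentive compatible mechanism is envy-free and weakly Pareto efficient. Four kinds of objects, ranked identically by everyone, suffice. Second, in a two-good exchange economy with concave quasi-linear utilities, a single prior gives the same conclusion for all large $n$, and some type gains at least a constant times $n^{-2}$ by lying. Third, for divisible goods with additive utilities, for every $n\ge2$ there is a finitely supported prior under which envy-freeness, Pareto efficiency and Bayesian incentive compatibility conflict. With an infinite horizon, one prior works for all $n\ge2$.

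## 1. Introduction

A procedure for dividing resources must learn preferences from the people who hold them. The existence of a fair and efficient allocation is therefore only part of the designer's problem. She must also induce the agents to tell her which allocation it is.

The first part has a general answer. Vakarova [2026] proves that an envy-free and weakly Pareto efficient allocation exists whenever the feasible set is compact, convex and permutation invariant, and utilities are continuous and concave. She identifies the ideal as a truthful mechanism that selects such an allocation at every profile. She then sets incentives aside, because Zhou's [1990] argument rules out such a mechanism in dominant strategies.

The usual response to a dominant-strategy impossibility is to ask for Bayesian incentive compatibility. There are reasons to expect this to succeed when agents are identical ex ante and their types are independent. A profile typically has many envy-free and efficient allocations, and the designer may select among them freely. Only average incentives matter, so a temptation to lie at one profile can be offset at another. For one indivisible object and money, a suitable selection exists [Fujinaka, 2008].

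I show that in three standard environments there are priors for which every selection fails.

The first result concerns random assignment, the setting of Zhou's theorem. It holds for all sufficiently large markets, with a prior that depends on the size of the market. The second concerns an exchange economy with two goods and concave quasi-linear utilities. There the prior is fixed, and the impossibility holds at every sufficiently large size. The two proofs share one idea. In a large market, envy-freeness nearly determines prices, and the remaining discretion is too small to offset each agent's influence on them.

The third result concerns divisible goods with additive utilities, including cake cutting. It holds for every number of agents, using weak efficiency for two agents and full Pareto efficiency for more. Its proof arranges types on a circle and shows that, on average, each type prefers the prospects of her neighbor.

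Part I treats random assignment and the exchange economy. Part II treats additive utilities, with applications to approximate and dynamic allocation.

## 2. Literature Review

### 2.1 Dominant strategies

In the assignment model of Hylland and Zeckhauser [1979], Zhou [1990] shows that strategy-proofness, symmetry and efficiency are incompatible with three or more agents. Vakarova [2026, Proposition D.1] derives a three-agent version with envy-freeness and weak efficiency. Theorem 3.1 replaces strategy-proofness in that statement by Bayesian incentive compatibility, at the cost of requiring many agents. Serizawa and Weymark [2003] and Bu et al. [2023] prove dominant-strategy impossibilities for exchange economies and cake cutting.

### 2.2 Bayesian incentives

With money, efficiency alone is attainable [d'Aspremont and Gérard-Varet, 1979]. Participation constraints can destroy this when agents are asymmetric [Myerson and Satterthwaite, 1983], but not in a symmetric partnership [Cramton et al., 1987]. Fujinaka [2008] obtains envy-freeness and budget balance for a single object. Theorem 3.2 and Remark 7.1 show that this fails for identical objects when some agents want two.

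Without money, Kikuchi and Koriyama [2023] show that Bayesian incentive compatibility and efficiency force dictatorship. Their efficiency is evaluated before types are drawn, which is much more demanding than the notion used here. Gkatzelis et al. [2024] give Bayesian mechanisms with weaker fairness and efficiency guarantees. Their negative results concern welfare-maximizing rules or integral allocations. Babaioff and Frosh [2026] prove an impossibility for maximin shares under a correlated prior. Halpern et al. [2026] obtain approximate efficiency and envy-freeness with high probability when there are many items with random values. To my knowledge, the exact question under an independent common prior was open in the environments studied here.

### 2.3 Large economies

Azevedo and Budish [2019] show that envy-free anonymous mechanisms become approximately truthful as the market grows. Echenique et al. [2026] construct efficient mechanisms whose envy and manipulability vanish. Theorem 3.2 is a converse of sorts: the gain from lying need not reach zero at any large size.

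Several ideas in the proofs have precedents. Varian [1976] relates envy-freeness to equal-income prices when tastes are rich, and Tröbst and Vazirani [2025] insert intermediate agents to equalize budgets. The profitable lie in Part I is demand reduction [Ausubel et al., 2014]. It is detected through the envelope condition of Myerson [1981] and a comparison with Vickrey payments, as in Goeree and Lien [2016]. That a bounded aggregate responds little to most individual reports is central to Mailath and Postlewaite [1990] and Al-Najjar and Smorodinsky [2000]. Part II sums incentive constraints around a cycle, following Rochet [1987].

# Part I. Large Markets

## 3. Impossibility theorems

**Feasible allocations.** There are $n$ agents and a compact, convex, permutation-invariant set $A$ of allocations $a=(a_1,\dots,a_n)$.

**Preferences.** An agent of type $\tau$ has a continuous concave utility $U_\tau$ over her own bundle. Types are drawn independently from a common prior.

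**Definitions.** At a profile of types, an allocation is **envy-free** if $U_{\tau_i}(a_i)\ge U_{\tau_i}(a_j)$ for all $i,j$. It is **weakly Pareto efficient** if no feasible allocation makes everyone strictly better off. It is **Pareto efficient** if none makes everyone weakly and someone strictly better off.

A **mechanism** $\varphi$ maps reported types and an independent uniform random number measurably into $A$. It may depend on the prior. It is **fair and efficient** if, under truthful reporting, its outcome is almost surely envy-free and weakly Pareto efficient for the realized profile. It is **$\varepsilon$-BIC** if, for all agents $i$ and types $\tau,\tau'$,

$$
\mathbb E\,U_\tau(\varphi_i(\tau,\tau_{-i}))\ \ge\ \mathbb E\,U_\tau(\varphi_i(\tau',\tau_{-i}))-\varepsilon .
$$

It is **Bayesian incentive compatible** (BIC) if this holds with $\varepsilon=0$.

In the **random assignment problem**, $A$ is the set of $n\times n$ bistochastic matrices and agents maximize expected utility.

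**Theorem 3.1.** *For every sufficiently large $n$, there is a prior for the random assignment problem under which no fair and efficient mechanism is BIC. The $n$ objects can be taken to be copies of four kinds, which all types rank in the same order.*

**Theorem 3.2.** *There is a prior over concave, nondecreasing, quasi-linear utilities on $\mathbb R^2_+$ with the following property. For every sufficiently large $n$, in the exchange economy with $n$ agents and total endowment $(\lfloor n/2\rfloor,4n)$, no fair and efficient mechanism is $10^{-6}n^{-2}$-BIC.*

## 4. Discussion of the assumptions in Theorems 3.1 and 3.2

By the revelation principle, the theorems apply to every Bayesian equilibrium of every indirect mechanism. In random assignment, envy and efficiency are evaluated after types are known and before objects are drawn, as in Zhou [1990].

None of the three requirements is redundant. Equal division is truthful and envy-free. Dictatorship is truthful and weakly efficient. Envy-freeness and weak efficiency are compatible at every profile by Vakarova [2026, Theorem 3.1].

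The theorems concern particular priors, and I do not estimate how large $n$ must be.

## 5. Outline of the Argument

Consider a good that is sold for money, with the revenue returned to the agents. Some agents want no units, a few may want one, and many certainly want one and may want a second.

Efficiency gives the optional units to those who value them most. Envy-freeness forces both the first and the second unit to trade near the market-clearing price. An agent who certainly buys a unit is a net buyer, so she gains by understating her value for the second.

The designer has two remedies. She can let the price of the first unit reward high reports. But that price is common to everyone and confined to a short interval, so it cannot respond enough to so many reports. Or she can discount the second unit. But the discount cannot take its price below the value of an agent who is denied one. I show that the two remedies together fall short.

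Random assignment has no money. However, when preferences are nearly identical, the common component of utility behaves like money. Four kinds of objects are then enough to reproduce this market.

## 6. Ingredients of the Impossibility Proof

Throughout Part I, $n$ is large and $Q$ is an integer with $|Q-n/2|\le3$.

### 6.1 The population

Each agent is independently a **double** with probability $19/60$, a **single** with probability $1/60$, and **idle** with probability $2/3$. Doubles and singles are **bidders**. Each bidder has an independent value $\theta_i$, uniform on $[0,1]$.

Let $n_D$ and $n_S$ count doubles and singles, and put $b=n_D+n_S$ and $R=Q-n_D$. The counts are **typical** if each is within $n^{2/3}$ of its mean. Uniformly over typical counts,

$$
\frac bn\to\frac13,\qquad \frac Rb\to\frac{11}{20},\qquad \frac{n_D}{b}\to\frac{19}{20},\qquad \frac{n_S}{n_D}\to\frac1{19}. \tag{1}
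$$

For typical counts, call the $R$ bidders with the highest values **winners** and the other bidders **losers**. Let $w_i$ indicate winning. Let $p$ be the highest value of a loser, and $p_D\le p$ the highest value of a losing double. There is a losing double because $b-R>n_S$.

Set $\gamma=n^{-3/4}$. A profile is **regular** if:

1. the counts are typical and the values are distinct;
2. $1/4\le p\le3/4$;
3. every open subinterval of $(0,1)$ of length $\gamma$ contains the value of a single and the value of a double.

An irregular profile has probability $o(1/n)$. For the first two conditions this follows from Hoeffding's inequality and (1). For the third, use consecutive cells of length $\gamma/2$. There are at most $2/\gamma$ cells, and a given cell misses a given class of bidders with probability at most $\exp(-n^{1/4}/120)$.

### 6.2 The score

In both economies, a double's utility from a bundle $z$ will have the form $\alpha(z)+\theta y(z)$. Write $u_i$ for her realized utility and $y_i$ for the realized value of $y$. With $\psi(\theta)=\theta(1-\theta)$, define the **score**

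$$
T=\sum_{i\text{ double}}\big[(2\theta_i-1)u_i-\psi(\theta_i)y_i\big].
$$

**Lemma 6.1.** *Suppose a mechanism is $\varepsilon$-BIC with $0\le\varepsilon\le1/4$, and that $|u_i|,|y_i|\le M$ almost surely for all doubles. Then $\mathbb E T\ge-(8M+1)n\sqrt\varepsilon$.*

*Proof.* Fix $i$. Let $V(\theta)$ and $Y(\theta)$ be the expectations of $u_i$ and $y_i$ when she is a double with value $\theta$. Take $0<\eta\le1/2$. The constraint that type $\theta+\eta$ not report $\theta$ is

$$
\eta Y(\theta)\le V(\theta+\eta)-V(\theta)+\varepsilon .
$$

Multiply by $\psi(\theta)/\eta$ and integrate over $[0,1-\eta]$. Extending $\psi$ by zero outside $[0,1]$ gives

$$
\int_0^1\psi Y\le M\eta+\frac\varepsilon\eta+\int_0^1 KV,
\qquad
K(\theta)=\frac{\psi(\theta-\eta)-\psi(\theta)\mathbf 1_{\{\theta\le1-\eta\}}}{\eta}.
$$

On $[\eta,1-\eta]$ we have $K(\theta)=2\theta-1-\eta$, and elsewhere $|K|\le2$. Thus $\int_0^1|K-(2\theta-1)|\le7\eta$, and

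$$
\int_0^1\big[(2\theta-1)V-\psi Y\big]\ge-8M\eta-\varepsilon/\eta .
$$

Take $\eta=\sqrt\varepsilon$, or let $\eta\downarrow0$ if $\varepsilon=0$. Multiply by $19/60$ and sum over agents. □

### 6.3 The Price Lemma

Fix a regular profile. Define **target quantities** $q_i^*$ equal to $0$ for idle agents, $w_i$ for singles, and $1+w_i$ for doubles. They sum to $Q$.

**Definition 6.2.** Transfers $(m_i)$ with $\sum_i m_i=0$ are **admissible** if there are numbers $m^0,m^1,m^2$ such that:

1. $m_i=m^{q_i^*}$ for bidders, and $|m_i-m^0|\le\gamma$ for idle agents;
2. $m^0-m^1$ is at least the value of every losing single and at most that of every winning single;
3. $m^1-m^2$ is at least the value of every losing double and at most that of every winning double.

For typical counts, define

$$
X=\sum_{i\text{ double}}(2\theta_i-1),\qquad
T_0=\sum_{i\text{ double}}w_i\big[(2\theta_i-1)(\theta_i-p)-\psi(\theta_i)\big],
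$$

$$
B=-\Big(1-\frac Qn\Big)pX+b\,(p-p_D)+T_0+3\gamma|X|. \tag{2}
$$

These depend only on the profile, not on the mechanism.

**Price Lemma.** *At a regular profile, suppose transfers are admissible and every double has $y_i=w_i$ and $u_i=\theta_iw_i+m_i$. Then $T\le B$.*

*Proof.* Put $\pi=m^1-m^2$. Each of $(p-\gamma,p)$ and $(p,p+\gamma)$ contains values of both classes of bidders. Hence

$$
|m^0-m^1-p|\le\gamma,\qquad |\pi-p|\le\gamma,\qquad \pi\ge p_D .
$$

Every $m_i$ is therefore within $2\gamma$ of $m^1+p(1-q_i^*)$. Averaging over agents gives

$$
\big|m^1+(1-Q/n)p\big|\le2\gamma. \tag{3}
$$

Let $X^+$ be the part of the sum $X$ contributed by winners. Since $u_i=m^1+(\theta_i-\pi)w_i$,

$$
T=m^1X+(p-\pi)X^++T_0 .
$$

If $X^+\ge0$, the middle term is at most $b(p-p_D)$. If $X^+<0$, some winner has value below $1/2$, and so does every loser. Then $X\le X^+<0$, and the middle term is at most $\gamma|X|$. Together with (3), this proves the claim. □

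### 6.4 The expected bound is negative

**Lemma 6.3.** *Let $C$ be a constant, and let $E_n$ be a set of regular profiles of probability $1-o(1/n)$. Set $\bar B=B$ on $E_n$ and $\bar B=Cn$ elsewhere. Then $\mathbb E\bar B\le-1/20$ for all large $n$.*

*Proof.* Condition on the agents' classes, with typical counts. I evaluate the four terms of (2).

*First term.* Let $\theta_{(1)}<\dots<\theta_{(b)}$ be the ordered values, so that $p=\theta_{(k)}$ with $k=b-R$. For uniform order statistics [David and Nagaraja, 2003], $\mathbb E\theta_{(j)}=j/(b+1)$ and

$$
\operatorname{Cov}(\theta_{(j)},\theta_{(l)})=\frac{j(b+1-l)}{(b+1)^2(b+2)}\qquad(j\le l).
$$

Summing these covariances and using symmetry among bidders,

$$
\mathbb E[pX]=\frac{n_D}{b}\cdot\frac{k(b+1-k)}{(b+1)(b+2)}\longrightarrow\frac{19}{20}\cdot\frac9{20}\cdot\frac{11}{20}.
$$

As $Q/n\to1/2$, the expectation of the first term tends to $-1881/16000<-0.117$.

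*Second term.* Let $J$ count the losing singles with values above $p_D$. Then $p_D=\theta_{(k-J)}$. The arrangement of classes in rank order is uniform and independent of the ordered values. Hence $\Pr(J\ge r)\le(n_S/b)^r$, and

$$
\mathbb E[b(p-p_D)]=\frac b{b+1}\mathbb EJ\le\frac{n_S}{n_D}\longrightarrow\frac1{19}<0.053 .
$$

*Third term.* Fix a double $i$ and the other values, and let $s$ be the $R$th highest of those values. She wins exactly when $\theta_i>s$, and then $p=s$. Her expected contribution to $T_0$ is

$$
\int_s^1\big[(2\theta-1)(\theta-s)-\psi(\theta)\big]d\theta=-\big[\psi(\theta)(\theta-s)\big]_s^1=0 .
$$

*Fourth term.* We have $\mathbb E|X|\le\sqrt n$, so $3\gamma\,\mathbb E|X|\to0$.

The conditional expectation of $B$ is thus at most $-0.064+o(1)$, uniformly over typical counts. Since $|B|=O(n)$, the complement of $E_n$ changes the expectation by $o(1)$. □

## 7. Impossibility of Fair, Efficient and Truthful Allocation

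### 7.1 The exchange economy

*Proof of Theorem 3.2.* Let $Q=\lfloor n/2\rfloor$. Write $q$ for consumption of the first good and $4+m$ for consumption of the second, so that $\sum_i m_i=0$. Utility is $v(q)+m$, where

$$
v(q)=
\begin{cases}
0 & \text{for an idle agent},\\
\theta\min\{q,1\} & \text{for a single},\\
2\min\{q,1\}-2+\theta y(q) & \text{for a double},
\end{cases}
$$

and $y(q)=\min\{(q-1)_+,1\}$. Each $v$ is concave and nondecreasing, and varies by at most $3$. The prior is that of Section 6.1 and does not depend on $n$.

Consider an envy-free and weakly efficient allocation. Envy-freeness gives $|m_i-m_j|\le3$, hence $|m_i|\le3$. Thus everyone holds a positive amount of the second good. Also $|u_i|,|y_i|\le5$ for doubles, and $|T|\le6n$.

The quantities maximize $\sum_i v_i(q_i)$. Otherwise, other quantities and some balanced real transfers would make everyone strictly better off. By concavity, so would a small step toward them, and a small step is feasible.

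Now let the profile be regular. Choose a price strictly between $p$ and the lowest winning value. At this price every agent's unique demand is $q_i^*$, and these demands sum to $Q$. Hence $q^*$ is the unique maximizer of total value. Agents with equal quantities have equal transfers, by envy-freeness. The other conditions of Definition 6.2 are no-envy conditions for singles and doubles. The Price Lemma gives $T\le B$.

For a fair and efficient $\varepsilon$-BIC mechanism with $\varepsilon\le1/4$, Lemmas 6.1 and 6.3 now yield

$$
-41n\sqrt\varepsilon\le\mathbb ET\le-1/20 .
$$

Thus $\varepsilon\ge(820n)^{-2}>10^{-6}n^{-2}$. □

**Remark 7.1.** The target quantities are integers. The proof therefore also applies to $Q$ identical indivisible objects with unrestricted balanced transfers, where efficiency directly implies maximal total value.

### 7.2 Random assignment

**Objects.** There are four kinds, with $k=(k_1,k_2,k_3,k_4)$ copies. Put $k_1=\lfloor n/6\rfloor$. Choose $k_4\in\{\lfloor n/12\rfloor,\lfloor n/12\rfloor+1\}$ so that $n-k_1-k_4$ is even, and set

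$$
k_2=\frac{n-3k_1+3k_4}{2},\qquad k_3=\frac{n+k_1-5k_4}{2}.
$$

These are positive integers summing to $n$. For the **common utility** $u^0=(2,1,-1,-4)$, they satisfy $u^0\cdot k=0$.

Agents are indifferent among copies. An allocation is thus described by lotteries $x_i$ over the four kinds with $\sum_i x_i=k$. Every such family comes from a bistochastic matrix, by splitting probabilities equally among copies.

For a lottery $x$, let $q(x)$ be $3$ times its first coordinate and $r(x)$ be $15$ times its fourth. Put $Q=3k_1$. The lotteries with $u^0\cdot x=0$ form a quadrilateral $P$ with these vertices:

| Vertex | Lottery | $q$ | $r$ |
|---|---|---|---|
| $z^0$ | $(0,\frac12,\frac12,0)$ | 0 | 0 |
| $z'$ | $(0,\frac45,0,\frac15)$ | 0 | 3 |
| $z^1$ | $(\frac13,0,\frac23,0)$ | 1 | 0 |
| $z^2$ | $(\frac23,0,0,\frac13)$ | 2 | 5 |

**Preferences.** Use the population of Section 6.1, and let each idle agent be **plain** or **picky** with equal probability. For $\omega>0$, an agent's utility is $u^0\cdot x+\omega h(x)$, where

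$$
h=
\begin{cases}
0 & \text{for a plain agent},\\
-r/n & \text{for a picky agent},\\
\theta q-r & \text{for a single},\\
(\theta+5)(q-1)-r & \text{for a double}.
\end{cases}
$$

These are affine functions of the lottery, so they are expected utilities. We have $|h|\le27$ on all lotteries. For $\omega<1/54$, all types rank the kinds as $u^0$ does.

Divide utilities by $\omega$ and put $m_i=u^0\cdot x_i/\omega$. Agent $i$ then values agent $j$'s lottery at $h_i(x_j)+m_j$, and $\sum_i m_i=0$. At an envy-free allocation, $|m_i|\le54$.

**Lemma 7.2.** *Fix $n$ and the functions $h_1,\dots,h_n$. Along a sequence $\omega\to0$, take envy-free and weakly efficient allocations $x^\omega$ with $(x^\omega,m^\omega)\to(x,m)$. Then $h_i(x_i)+m_i\ge h_i(x_j)+m_j$ for all $i,j$, and $x$ maximizes $\sum_i h_i(x_i)$ among allocations in $P^n$.*

*Proof.* The no-envy inequalities pass to the limit. Since $u^0\cdot x_i^\omega=\omega m_i^\omega\to0$, we have $x\in P^n$.

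Suppose an allocation $\hat x\in P^n$ has a larger total. Mixing in a little of the equal division $k/n\in P$, we may assume that all its coordinates are positive. Choose numbers $\hat m_i$ summing to zero such that

$$
h_i(\hat x_i)+\hat m_i>h_i(x_i)+m_i\qquad\text{for all }i .
$$

Let $e=(1,-1,0,0)$, so that $u^0\cdot e=1$. For small $\omega$, the lotteries $\hat x_i+\omega\hat m_ie$ form a feasible allocation. Agent $i$'s rescaled utility from it tends to $h_i(\hat x_i)+\hat m_i$. Everyone therefore eventually prefers it strictly to $x^\omega$, a contradiction. □

Let $E_n$ consist of the regular profiles with at least $n/4$ plain agents and at least one picky agent. Its probability is $1-o(1/n)$.

**Lemma 7.3.** *For large $n$ and a profile in $E_n$, every limit $(x,m)$ in Lemma 7.2 gives each bidder the lottery $z^{q_i^*}$ and has admissible transfers.*

*Proof.* Choose $p'$ strictly between $p$ and the lowest winning value, and maximize $h_i-p'q$ over $P$. Checking the four vertices shows that a bidder's unique maximizer is $z^{q_i^*}$ and a picky agent's is $z^0$. A plain agent's maximizers form the segment $[z^0,z']$.

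Some feasible allocation gives everyone a maximizer. The total of $q$ is automatically $Q$. Let $W\in[R-n_S,R]$ be the number of winning doubles. The plain agents must absorb an amount $15k_4-5W$ of $r$. By (1), this lies between $n/3-o(n)$ and $5n/12+o(n)$, and they can absorb any amount in $[0,3n/4]$. The totals of kinds 1 and 4 are then correct. Those of kinds 2 and 3 follow, because total probability is $n$ and total common utility is zero.

The sum $\sum_i q(x_i)$ is the same at every feasible allocation. Hence every maximizer of $\sum_i h_i$ gives each agent a maximizer of $h_i-p'q$. This proves the first claim.

Agents with the same lottery have the same transfer. Let $m^j$ be the transfer attached to $z^j$. A single values $z^0,z^1$ at $0,\theta$, and a double values $z^1,z^2$ at $0,\theta$. Their no-envy conditions give parts 2 and 3 of Definition 6.2. Picky agents receive $m^0$. Absence of envy between a plain agent $i$ and a picky agent gives

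$$
m^0\le m_i\le m^0+3/n\le m^0+\gamma ,
$$

which completes part 1. □

*Proof of Theorem 3.1.* Compute the score with rescaled utilities and $y=q-1$. At envy-free allocations, $|u_i|,|y_i|\le81$ and $|T|\le82n$. Fix $n$ large enough for Lemma 7.3, and for Lemma 6.3 with $C=82$.

Suppose that fair and efficient BIC mechanisms exist along a sequence $\omega\to0$, and let $T^\omega$ be their scores. By Lemma 6.1, $\mathbb ET^\omega\ge0$.

Fix a profile in $E_n$ and a random number, outside the null set on which one of the mechanisms fails to be fair and efficient. The pairs $(x^\omega,m^\omega)$ lie in a compact set, and the score is continuous in $(x,m)$. By Lemma 7.3 and the Price Lemma, every limit point has score at most $B$.

Thus $\limsup T^\omega\le\bar B$ almost surely. The scores are uniformly bounded, so Fatou's lemma gives

$$
0\le\limsup\mathbb ET^\omega\le\mathbb E\bar B\le-1/20 ,
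$$

a contradiction. Every sufficiently small $\omega$ therefore yields the required prior. □

# Part II. Additive Utilities

## 8. Intermezzo

Part I uses many agents to pin down prices. It also uses diminishing returns or a unit-demand constraint to create demand reduction. One might hope that the difficulty disappears with few agents and linear utilities. This part gives a different obstruction, which already arises for two agents whose values for all goods are within one percent of each other.

There is one divisible unit of each good $g$. An allocation consists of shares $x_i(g)\ge0$ with $\sum_i x_i(g)=1$. A type is a nonnegative vector $f$, with utility $f\cdot x_i$. The model also describes cake cutting with piecewise-constant densities, and lotteries over indivisible goods with additive utilities.

**Theorem 8.1.** *There is an integer $G$ such that:*

1. *With two agents and $G$ goods, there is a uniform prior on $G$ types, with all values in $[1,1.01]$, under which no fair and efficient mechanism is BIC.*
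2. *With any $n\ge2$ agents and $G+1$ goods, there is a prior on $G+1$ types, depending on $n$, under which no BIC mechanism is almost surely envy-free and Pareto efficient.*

## 9. Types on a Circle

### 9.1 The types

Let $\delta=1/100$. Define a continuous function $\ell$ on the circle $\mathbb R/\mathbb Z$ by

$$
\ell(s)=s\quad(0\le s\le0.99),\qquad \ell(s)=99(1-s)\quad(0.99\le s\le1).
$$

Let $G$ be a large multiple of $100$. Index goods $g$ and **circle types** $k$ by $\mathbb Z/G\mathbb Z$, and put

$$
f_k(g)=\exp\big(\delta\,\ell((g-k)/G)\big)\in[1,1.01].
$$

Values rise slowly around the circle and then fall quickly. Write $\nabla f(g)=f(g+1)-f(g)$. Then

$$
f_{k-1}-f_k=\nabla f_k,\qquad \sum_g\nabla f_k(g)=0,\qquad |\nabla f_k(g)|\le1/G .
$$

Summing over the agents who have circle types $k_i$, define

$$
D=\sum_i\nabla f_{k_i}\cdot x_i .
$$

Each good has unit supply, so $|D|\le1$.

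**Lemma 9.1.** *If all circle types are equally likely, every $\varepsilon$-BIC mechanism has $\mathbb ED\le n\varepsilon$.*

*Proof.* Let $V_i(k)$ be agent $i$'s expected utility when she has type $k$ and reports it. The constraint that type $k-1$ not report $k$ is

$$
V_i(k-1)+\varepsilon\ge V_i(k)+\mathbb E[\nabla f_k\cdot x_i\mid k_i=k].
$$

On summing over $k$, the terms $V_i$ cancel. Weight by the common probability of a circle type and sum over $i$. □

### 9.2 The Circle Lemma

Suppose two circle types share all $G$ goods. Call their allocation **acceptable** if neither envies the other and no trade benefits both strictly. Let $d\in[0,1/2]$ be the distance between their types on the circle, as a fraction of its length.

**Circle Lemma.** *Every acceptable allocation satisfies $D\ge-\delta^2-O(1/G)$. If $d\le0.48$, it satisfies $D\ge0.49\,\delta^2d-O(1/G)$. The implied constants are absolute.*

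*Proof.* After rotating the circle and relabeling the agents, their values are $f=f_0$ and $\tilde f=f_{dG}$. Let $x$ be the first agent's bundle. The second agent holds $1-x$, so

$$
D=(\nabla f-\nabla\tilde f)\cdot x .
$$

If $d=0$, then $D=0$. Assume $d>0$, and write

$$
f(g)/\tilde f(g)=e^{\delta\Lambda(g/G)},\qquad \Lambda(s)=\ell(s)-\ell(s-d).
$$

Both bundles are nonzero, by envy-freeness. This ratio is at least as high on every good the first agent holds as on every good the second holds, since otherwise a trade would benefit both. Hence there is $\lambda\in[1/1.01,1.01]$ such that, with $\phi=f-\lambda\tilde f$, we have $x=1$ where $\phi>0$ and $x=0$ where $\phi<0$.

*The general bound.* Write

$$
D=\nabla\phi\cdot x+(\lambda-1)\nabla\tilde f\cdot x .
$$

The total rise and the total fall of $\tilde f$ are each at most $\delta$, and $|\lambda-1|\le\delta$. The second term is therefore at least $-\delta^2$.

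For the first term, $\nabla\phi(g)x(g)=\nabla(\phi_+)(g)$ whenever $\phi(g)$ and $\phi(g+1)$ are both positive, both negative, or both zero. The function $\Lambda$ has at most four linear pieces, so the number of other goods is bounded by an absolute constant. Each contributes an error of $O(1/G)$. Since $\sum_g\nabla(\phi_+)(g)=0$, the first term is $O(1/G)$.

*The bound for $d\le0.48$.* The slope of $\ell$ is at most $1$. Thus $\Lambda\le d$, with equality exactly on $[d,0.99]$. Let $I$ be the set of goods in this arc, so that $|I|\ge0.51G$.

The second agent is not envious, so $\sum_gx(g)\le1.01\sum_g(1-x(g))$. This gives $\sum_gx(g)<0.51G$. She therefore holds part of a good in $I$, where the ratio is maximal. It follows that the first agent holds only goods in $I$.

On $I$ we have $\tilde f=e^{-\delta d}f$. Except at the last good of $I$, both functions grow by the factor $e^{\delta/G}$ from one good to the next. Therefore

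$$
D=(e^{\delta/G}-1)(1-e^{-\delta d})\,f\cdot x+O(1/G).
$$

The first agent is not envious, so $f\cdot x\ge G/2$. Finally, $e^{\delta/G}-1\ge\delta/G$ and $1-e^{-\delta d}\ge0.98\,\delta d$. □

### 9.3 Proof of Theorem 8.1

For two independent uniform circle types, the distribution of $d$ converges to the uniform distribution on $[0,1/2]$ as $G\to\infty$. The expectation of the lower bound in the Circle Lemma converges to

$$
2\int_0^{0.48}0.49\,\delta^2s\,ds-0.04\,\delta^2>0.07\,\delta^2 .
$$

Fix $G$ so large that this expectation is at least $c=\delta^2/20$.

*Part 1.* Take the uniform prior on circle types. A fair and efficient mechanism selects acceptable allocations, so $\mathbb ED\ge c$. By Lemma 9.1, it is not BIC.

*Part 2.* I prove a slightly more general claim. Add any further goods, all worthless to circle types. Let the circle types be equally likely, with total probability $\rho$, where $0<n\rho\le c$. Let all other types find the circle goods worthless. Then no BIC mechanism is almost surely envy-free and Pareto efficient.

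Let $J$ count the agents with circle types. If $J\ge1$, Pareto efficiency gives all circle goods to those agents. Hence $D=0$ when $J\le1$. When $J=2$, their division of the circle goods is acceptable, so $\mathbb E[D\mid J=2]\ge c$. In every case $D\ge-1$. Thus

$$
\mathbb ED\ \ge\ c\binom n2\rho^2(1-\rho)^{n-2}-\binom n3\rho^3\ \ge\ \binom n2\rho^2\Big(\frac c2-\frac{n\rho}3\Big)>0 .
$$

Lemma 9.1 proves the claim. Part 2 follows by adding one good, and one type who values only that good. □

## 10. Applications

### 10.1 Approximate fairness and efficiency

Vakarova's [2026] algorithm returns an allocation that is **$\varepsilon$-envy-free**, meaning that no agent's envy exceeds $\varepsilon$, and **$\varepsilon$-efficient**, meaning that no allocation improves everyone by more than $\varepsilon$. Small errors of this kind do not restore incentives.

**Corollary 10.1.** *In the two-agent problem of Theorem 8.1, there is $\varepsilon>0$ such that no $\varepsilon$-BIC mechanism is almost surely $\varepsilon$-envy-free and $\varepsilon$-efficient.*

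*Proof.* At each of the finitely many profiles, the $\varepsilon$-envy-free and $\varepsilon$-efficient allocations form a nonempty compact set. As $\varepsilon\downarrow0$, these sets decrease to the set of acceptable allocations. The minimum of $D$ over them therefore converges to its minimum over acceptable allocations. For small $\varepsilon$, any such mechanism has $\mathbb ED\ge c/2>2\varepsilon$, contrary to Lemma 9.1. □

### 10.2 Dynamic allocation

Suppose that one divisible, perishable unit is available at each of infinitely many dates.

**Corollary 10.2.** *There is one countably supported prior over continuous additive utilities on consumption streams such that, for every $n\ge2$, no BIC mechanism is almost surely envy-free and Pareto efficient.*

*Proof.* Divide time into blocks $j=1,2,\dots$ of $G$ dates. Type $(j,k)$ has values $f_k$ on block $j$ and zero elsewhere, and has probability $2^{-j}/G$. Given $n$, choose $j$ with $n2^{-j}\le c$ and apply the claim in Section 9.3 to that block. □

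## 11. Conclusion

A known, independent, common prior does not in general make envy-free and efficient allocation compatible with truthful reporting. Two questions about random assignment remain open. Theorem 3.1 does not cover small markets, including the three-agent case. It also does not show that a single prior defeats all large markets, as one does in the exchange economy.
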